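# Consistent Partial Identification from Arbitrary Texts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Stephan proved that partial identification is no stronger than learning in the limit when the data arrive in arbitrary order and the learner has to be consistent on all inputs. They asked whether this remains true for the two weaker standard forms of consistency. We answer both questions, relative to every oracle. If the learner has to be defined and consistent only on data from the class to be learnt, the equivalence always holds. If the learner must in addition be total, the equivalence fails, and we characterize the oracles which restore it. These form a null class which includes all high oracles, all oracles of PA degree and some oracles of neither kind. Its recursively enumerable members are exactly the high ones. We also show that an oracle permits replacing every consistent learner by a total one iff it is high or has PA degree. This gives negative answers to two further questions of Jain and Stephan.

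## 1 Introduction

In Gold's model of inductive inference [6], a learner reads the graph of a recursive function pair by pair and responds with a sequence of programs. It learns the function in the limit, or **Ex**-identifies it, if this sequence settles on a correct program. Osherson, Stob and Weinstein [13] introduced partial identification, which asks only that exactly one program recur infinitely often and that this program be correct. A single learner partially identifies all recursive functions.

The situation changes when every conjecture has to agree with the data on which it is based [1]. This requirement of consistency has three standard forms; see [8, 15] for their history.

- For **Cons**, the learner must be defined and consistent on data from the class to be learnt.
- For **RCons**, it must also be defined on all other data.
- For **TCons**, it must be defined and consistent on all data.

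Jain and Stephan [8] combined these with partial identification and obtained the criteria **ConsPart**, **RConsPart** and **TConsPart**. For data presented in arbitrary order they proved that

$$\mathbf{TConsPart}^{arb}[A]=\mathbf{TCons}^{arb}[A]$$

for every oracle $A$ [8, Theorem 8]. They left open whether the same holds for **Cons** and **RCons**, even without oracles [8, Open Problem 10]. Their proof bounds the running times of the conjectures made on all small data sets. Under the weaker forms of consistency, these conjectures need not converge.

Gao and Stephan [4] later studied confident partial learning and a variant which allows finitely many inconsistent conjectures. Gao, Stephan and Zilles [5] combined partial learning with approximation. We know of no earlier solution of either half of the open problem. We prove the following for every oracle $A$.

- $\mathbf{ConsPart}^{arb}[A]=\mathbf{Cons}^{arb}[A]$.
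- $\mathbf{RConsPart}^{arb}[A]=\mathbf{RCons}^{arb}[A]$ iff $A$ computes an *alarm system*. This is a sequence of sets $G_e\supseteq\{x:\varphi_e(x){\downarrow}\neq0\}$ such that $G_e$ is finite whenever $\varphi_e$ is the constant zero function.

No alarm system is recursive. Together with Corollary 17 and Theorem 19 of [8], this determines all relations between the six unrelativized criteria:

$$\mathbf{TCons}^{arb}=\mathbf{TConsPart}^{arb}\subsetneq\mathbf{RCons}^{arb}\subsetneq\mathbf{RConsPart}^{arb}\subsetneq\mathbf{Cons}^{arb}=\mathbf{ConsPart}^{arb}.$$

Section 2 fixes notation, and Section 3 provides the tools for turning partial learners into convergent ones. Section 4 proves the equivalence for **Cons** (Theorem 9) by a transformation which also yields the equivalence of Jain and Stephan. Section 5 separates the two criteria for **RCons** (Theorem 11) and characterizes the oracles under which they coincide (Theorem 14). Section 6 compares these oracles with familiar classes of Turing degrees (Theorem 15). Section 7 shows that $\mathbf{Cons}^{arb}\subseteq\mathbf{RConsPart}^{arb}[A]$ iff $A$ is high or has PA degree (Theorem 16), which settles the two questions following Theorem 19 of [8].

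## 2 Preliminaries

For recursion-theoretic background see [14]. We fix an acceptable programming system $\varphi$ with a Blum complexity measure $\Phi$. Let $\varphi_{e,s}$ be the restriction of $\varphi_e$ to those $x<s$ with $\Phi_e(x)\le s$. We write $\mathcal R$ for the class of total recursive functions, $\mathbf 0$ for the constant zero function, $K$ for the halting problem and $\langle\cdot,\cdot\rangle$ for a recursive pairing bijection.

Functions are identified with their graphs. The letter $D$ ranges over finite functions and $E$ over finite sets of indices, both given canonically. We use three recursive operations.

- $zero(D)$ is an index of the function which extends $D$ by zeros.
- $pad$ is one-one and satisfies $\varphi_{pad(e,k)}=\varphi_e$.
- The program $amal(E)$ runs all programs in $E$ in parallel on its input and returns the first value found; compare [3, 8].

A set $A$ is *high* iff $K'\le_T A'$. It has *PA degree* iff every partial recursive $\{0,1\}$-valued function has a total $A$-recursive $\{0,1\}$-valued extension. It has *DNR degree* iff it computes a total function $d$ with $d(e)\ne\varphi_e(e)$ whenever $\varphi_e(e){\downarrow}$. Every PA degree is DNR. We need the following known results.

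**Fact 1**

**(a)** (Martin [12]) *$A$ is high iff some $A$-recursive function dominates all recursive functions.*

**(b)** (Jockusch [9]) *$A$ is high or has PA degree iff some uniformly $A$-recursive sequence of total $\{0,1\}$-valued functions includes all recursive $\{0,1\}$-valued functions.*

**(c)** (Jockusch and Soare [10]) *There are low PA degrees, and there are hyperimmune-free PA degrees.*

**(d)** (Kjos-Hanssen, Merkle and Stephan [11, Theorem 5.1]) *$A$ is high or has DNR degree iff some total $A$-recursive function agrees with each recursive function only finitely often.*

In (b) it suffices that the sequence include a finite variant of each recursive $\{0,1\}$-valued function, since one can effectively add all finite variants to it.

A *text* for a total function $f$ is an infinite sequence of pairs and pause symbols $\#$ whose set of pairs is $f$. The *canonical* text is $(0,f(0)),(1,f(1)),\ldots$. We write $T[n]$ for the first $n$ entries of $T$, and SEQ for the set of finite initial segments of texts. The set of pairs in $\sigma$ is $\mathrm{content}(\sigma)$, and $\diamond$ denotes concatenation. A number is *fresh* for $\sigma$ if it is not the first component of a pair in $\sigma$.

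A *learner* is a partial function from SEQ to $\mathbb N$. Its outputs are ordinary $\varphi$-indices, even when the learner itself uses an oracle.

**Definition 2** [1, 6, 13] Let $M$ be a learner and $f\in\mathcal R$.

- $M$ is *consistent on* $f$ iff $M(\sigma){\downarrow}$ and $\mathrm{content}(\sigma)\subseteq\varphi_{M(\sigma)}$ whenever $\mathrm{content}(\sigma)\subseteq f$.
- $M$ **Ex**-*identifies* $f$ iff on every text for $f$ its outputs converge to an index of $f$.
- $M$ **Part**-*identifies* $f$ iff on every text for $f$ it outputs exactly one index infinitely often, and this is an index of $f$.

**Definition 3** (see [8]) A class $\mathcal C\subseteq\mathcal R$ is in $\mathbf{Cons}^{arb}[A]$ iff some partial $A$-recursive learner is consistent on, and **Ex**-identifies, every $f\in\mathcal C$. For $\mathbf{RCons}^{arb}[A]$ this learner must also be total. For $\mathbf{TCons}^{arb}[A]$ it must be consistent on every $f\in\mathcal R$. Replacing **Ex** by **Part** gives $\mathbf{ConsPart}^{arb}[A]$, $\mathbf{RConsPart}^{arb}[A]$ and $\mathbf{TConsPart}^{arb}[A]$.

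We omit a recursive oracle from the notation. The superscript $can$ indicates that identification and consistency are required only on canonical texts.

If $M$ is consistent on $f$, then any index which it outputs infinitely often on a text for $f$ is an index of $f$. We also use the locking sequence lemma of Blum and Blum [2]: if $M$ **Ex**-identifies $f$, then there is a $\sigma$ with $\mathrm{content}(\sigma)\subseteq f$ such that $M(\sigma\diamond\tau)=M(\sigma)$ whenever $\mathrm{content}(\tau)\subseteq f$.

## 3 Partial Learning and Consistency Tests

The first lemma is a substitute for locking sequences. Its proof takes the interleaved text from [8, Theorem 8] and removes the time bound from that construction.

**Lemma 4** *Suppose that $M$ is consistent on $f$ and outputs some index infinitely often on every text for $f$. Then there are a finite sequence $\sigma$ of pairs from $f$, a pair $p\in f$ and a finite nonempty set $E$ of indices of $f$ such that every $q\in f$ satisfies*

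$$M(\sigma\diamond q)\in E\quad\text{or}\quad M(\sigma\diamond q\diamond p)\in E.$$

**Proof.** Assume otherwise, and let $\sigma_0$ be empty. Given $\sigma_n$, put $p_n=(n,f(n))$ and $E_n=\{e\le n:\varphi_e=f\}$. Choose $q_n\in f$ such that neither $M(\sigma_n\diamond q_n)$ nor $M(\sigma_n\diamond q_n\diamond p_n)$ is in $E_n$. Such a pair exists by the assumption, or trivially if $E_n$ is empty. Let $\sigma_{n+1}=\sigma_n\diamond q_n\diamond p_n$.

The union of the $\sigma_n$ is a text for $f$. On this text, an index $e$ of $f$ is never output after $\sigma_e$. By consistency, every other index is also output only finitely often. This contradicts the hypothesis. $\square$

**Definition 5** Given a learner $M$, say that $E$ *covers* $D$ iff for every $q\in D$ there is a sequence $\tau$ of elements of $D$ with $|\tau|\le|D|$, $q\in\mathrm{content}(\tau)$ and $M(\tau)\in E$.

To decide whether $E$ covers $D$, it suffices to evaluate $M$ on finitely many sequences, all made of elements of $D$.

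**Lemma 6** *Let $M$ be consistent on $f$.*

**(a)** *If $D\subseteq f$ and $E$ covers $D$, then for every $(x,y)\in D$ there is an $e\in E$ with $\varphi_e(x)=y$.*

**(b)** *If $M$ **Part**-identifies $f$, then there are a finite nonempty set $E$ of indices of $f$ and a finite $D_0\subseteq f$ such that $E$ covers every $D$ with $D_0\subseteq D\subseteq f$.*

**Proof.** Part (a) follows from consistency on the sequences $\tau$ of Definition 5. For (b), take $\sigma,p,E$ from Lemma 4. Any finite $D_0\subseteq f$ which includes $\mathrm{content}(\sigma\diamond p)$ and has at least $|\sigma|+2$ elements is suitable. $\square$

Consistent learning in the limit is known to be closely related to deciding consistency in a suitable hypothesis space [15]. We use a one-sided form of this connection.

**Definition 7** A *test* is a partial $\{0,1\}$-valued function $P(E,D)$.

- $P$ is *sound on* $f$ iff, for all $E$ and all $D\subseteq f$, the value $P(E,D)$ is defined and $P(E,D)=1$ implies $D\subseteq\varphi_{amal(E)}$.
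- $P$ *accepts* $f$ iff there are $E$ and a finite $D_0\subseteq f$ such that $P(E,D)=1$ whenever $D_0\subseteq D\subseteq f$.

**Lemma 8** *For every partial $A$-recursive test $P$ there is a partial $A$-recursive learner $N$ with the following properties. If $P$ is sound on $f$, then $N$ is consistent on $f$. If $P$ also accepts $f$, then $N$ **Ex**-identifies $f$. If $P$ is total, so is $N$.*

**Proof.** Fix an effective list $(E_j,m_j)$ of all pairs of a finite set and a number. On input $\sigma$, the learner looks for the least $j\le|\sigma|$ such that $m_j\le|\sigma|$ and

$$P(E_j,\mathrm{content}(\sigma[k]))=1\quad\text{for all }k\text{ with }m_j\le k\le|\sigma|.$$

It outputs $amal(E_j)$ if there is such a $j$, and $zero(\mathrm{content}(\sigma))$ otherwise. The claims about consistency and totality are immediate.

Suppose that $P$ is sound on $f$ and accepts $f$, and let $T$ be a text for $f$. There is a least $j$ with $P(E_j,\mathrm{content}(T[k]))=1$ for all $k\ge m_j$. Each smaller number is eventually rejected forever. Hence $N$ converges on $T$ to $amal(E_j)$, which is an index of $f$ by consistency. $\square$

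## 4 A Characterization of Class-Consistent Partial Learning

The next theorem answers Open Problem 10(b) of [8] positively. It also gives a counterpart of the complexity characterization in [8, Theorem 8], with a time bound that depends on a finite sample of the function.

**Theorem 9** *Let $A$ be any oracle and $\mathcal C\subseteq\mathcal R$. These statements are equivalent:*

1. $\mathcal C\in\mathbf{ConsPart}^{arb}[A]$;
2. $\mathcal C\in\mathbf{Cons}^{arb}[A]$;
3. *there is a partial $A$-recursive function $g$, defined on all finite subfunctions of members of $\mathcal C$, such that every $f\in\mathcal C$ has an index $e$ and a finite $D_0\subseteq f$ with*
$$\Phi_e(x)\le g\bigl(D_0\cup\{(x,f(x))\}\bigr)\quad\text{for all }x.$$

**Proof.** The implication from 2 to 1 is trivial.

($1\Rightarrow3$) Let $M$ witness statement 1. On input $D$, first evaluate $M$ on all sequences of elements of $D$ of length at most $|D|$. Then compute

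$$g(D)=\max\{\Phi_{amal(E)}(x): E\subseteq\{0,\ldots,|D|\},\ E\text{ covers }D,\ x\in\mathrm{dom}(D)\},$$

where $\max\emptyset=0$. Suppose that $M$ is consistent on $f$ and $D\subseteq f$. Then all the evaluations of $M$ terminate. By Lemma 6(a), so do all the computations of amalgamations which enter the maximum. Thus $g(D)$ is defined.

For $f\in\mathcal C$, take $E$ and $D_0$ from Lemma 6(b), and enlarge $D_0$ so that $|D_0|\ge\max E$. Then $e=amal(E)$ is an index of $f$. For every $x$, the set $E$ covers $D_0\cup\{(x,f(x))\}$, and the required inequality follows.

($3\Rightarrow2$) On input $(E,D)$, compute $t=\max\{g(D'):D'\subseteq D\}$. Put $P(E,D)=1$ if $E$ is a singleton $\{e\}$ and every $(x,y)\in D$ satisfies $\Phi_e(x)\le t$ and $\varphi_e(x)=y$. Otherwise put $P(E,D)=0$.

This test is partial $A$-recursive. It is sound on every $f$ such that $g$ is defined on all finite subfunctions of $f$. Let $f\in\mathcal C$, and take $e$ and $D_0$ from statement 3. If $D_0\subseteq D\subseteq f$ and $(x,y)\in D$, then $D_0\cup\{(x,y)\}\subseteq D$, and so $\Phi_e(x)\le t$. Hence $P(\{e\},D)=1$, and $P$ accepts $f$. Lemma 8 completes the proof. $\square$

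The passage from $M$ to the new learner is effective and does not depend on $\mathcal C$. Moreover, the new learner is consistent on *every* function on which $M$ is consistent. The equality $\mathbf{TConsPart}^{arb}[A]=\mathbf{TCons}^{arb}[A]$ is therefore the special case in which $M$ is consistent on all of $\mathcal R$.

**Corollary 10** *Every class in $\mathbf{ConsPart}^{arb}$ is learnable in the limit.*

This contrasts with canonical texts, where even $\mathbf{TConsPart}^{can}$ contains a class which is not behaviourally correctly learnable [8, Theorem 15].

## 5 Total Learners

The transformation of Theorem 9 runs conjectures of $M$, so it need not preserve totality. We now show that no transformation can preserve it, which answers Open Problem 10(a) of [8] negatively.

Let $\mathcal U$ consist of all $f\in\mathcal R$ such that, writing $f(0)=\langle a_0,a_1\rangle$, every $x\ge1$ satisfies

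$$f(x)\in\{0,1\}\quad\text{and}\quad\varphi_{a_{f(x)}}(u)=f(u)\text{ for all }u\le x.$$

Thus $f$ announces two programs, and each later value names one which is correct up to that point.

**Theorem 11** *$\mathcal U\in\mathbf{RConsPart}^{arb}$ and $\mathcal U\notin\mathbf{RCons}^{can}$. In particular, $\mathbf{RCons}^{arb}\subsetneq\mathbf{RConsPart}^{arb}$.*

**Proof.** Say that $\sigma$ has *type* $b\in\{0,1\}$ if it contains a pair $(0,\langle a_0,a_1\rangle)$ and its pair with the largest first component is $(x,b)$ with $x\ge1$. Let $k(\sigma)$ count the initial segments of $\sigma$ of type 0. Define

$$M(\sigma)=\begin{cases}a_0,&\text{if }\sigma\text{ has type }0;\\ pad(a_1,k(\sigma)),&\text{if }\sigma\text{ has type }1;\\ zero(\mathrm{content}(\sigma)),&\text{otherwise.}\end{cases}$$

This learner is total recursive and consistent on every $f\in\mathcal U$. Almost all initial segments of a text for such an $f$ have a type. If only finitely many have type 0, then $M$ converges. Otherwise $a_0$ is output infinitely often, and since $k$ tends to infinity, every other index is output only finitely often. In both cases exactly one index recurs infinitely often, and it is correct by consistency.

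Now suppose that $N$ witnesses $\mathcal U\in\mathbf{RCons}^{can}$. By the double recursion theorem there are programs $a_0,a_1$ which behave as follows. Both output $\langle a_0,a_1\rangle$ on input 0. At stage $n\ge1$, let $\sigma_n$ list their common values below $n$ in canonical order.

- If $N(\sigma_n\diamond(n,b))\ne N(\sigma_n)$ for some $b\in\{0,1\}$, both programs output the least such $b$ on input $n$, and stage $n+1$ begins.
- Otherwise, for each $b\in\{0,1\}$, program $a_b$ outputs $b$ on all inputs $x\ge n$, and the construction ends.

If the construction never ends, both programs compute the same member of $\mathcal U$, and $N$ does not converge on its canonical text. If it ends at stage $n$, then $\varphi_{a_0}$ and $\varphi_{a_1}$ are both in $\mathcal U$. Consistency then requires the program $N(\sigma_n)$ to output both 0 and 1 on input $n$. Each case is a contradiction. $\square$

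The obstacle in this proof is that two programs may disagree without warning. The next definition describes the information needed to overcome it. For $G\subseteq\mathbb N\times\mathbb N$, we call $G_e=\{x:(e,x)\in G\}$ the $e$-th *column* of $G$.

**Definition 12** A set $G\subseteq\mathbb N\times\mathbb N$ is an *alarm system* iff, for all $e$ and $x$:

- **(A1)** if $\varphi_e(x){\downarrow}\ne0$, then $x\in G_e$;
- **(A2)** if $\varphi_e=\mathbf 0$, then $G_e$ is finite.

This resembles the covering properties of Greenberg, Miller and Nies [7], where an oracle computes a small superset of a small r.e. set. Here a column has to be small only when the corresponding program is total.

**Proposition 13** *If $A$ is high or has PA degree, then $A$ computes an alarm system.*

**Proof.** If $g\le_T A$ dominates all recursive functions, let $x\notin G_e$ iff $\Phi_e(x)\le g(x)$ and $\varphi_e(x)=0$. If $A$ has PA degree, let the characteristic function of $G$ be a total $A$-recursive $\{0,1\}$-valued extension of $(e,x)\mapsto\min\{\varphi_e(x),1\}$. Both choices satisfy (A1) and (A2). $\square$

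**Theorem 14** *For any oracle $A$, these statements are equivalent:*

1. $\mathbf{RConsPart}^{arb}[A]=\mathbf{RCons}^{arb}[A]$;
2. $\mathbf{RConsPart}^{arb}\subseteq\mathbf{RCons}^{arb}[A]$;
3. $\mathcal U\in\mathbf{RCons}^{arb}[A]$;
4. *$A$ computes an alarm system.*

**Proof.** Statement 1 implies 2, and 2 implies 3 by Theorem 11.

($4\Rightarrow1$) Let $G\le_T A$ be an alarm system, and let $M$ witness $\mathcal C\in\mathbf{RConsPart}^{arb}[A]$. Choose a recursive function $c$ with

$$\varphi_{c(E)}(x)=\begin{cases}1,&\text{if two programs in }E\text{ halt on }x\text{ with different values};\\0,&\text{if all programs in }E\text{ halt on }x\text{ with the same value};\\ \uparrow,&\text{otherwise.}\end{cases}$$

Put $P(E,D)=1$ if $E$ covers $D$ and every $(x,y)\in D$ with $x\in G_{c(E)}$ satisfies

$$\Phi_{amal(E)}(x)\le|D|\quad\text{and}\quad\varphi_{amal(E)}(x)=y.$$

Otherwise put $P(E,D)=0$. As $M$ is total, $P$ is a total $A$-recursive test.

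Let $f\in\mathcal C$. To check soundness, suppose that $D\subseteq f$, $P(E,D)=1$ and $(x,y)\in D$. If $x\in G_{c(E)}$, the test has verified $\varphi_{amal(E)}(x)=y$. Otherwise, by (A1), no two programs in $E$ halt on $x$ with different values. One of them returns $y$ by Lemma 6(a), so again $\varphi_{amal(E)}(x)=y$.

To check acceptance, take $E$ and $D_0$ from Lemma 6(b). Then $\varphi_{amal(E)}=f$ and $\varphi_{c(E)}=\mathbf 0$, so $G_{c(E)}$ is finite by (A2). Enlarge $D_0$ until $|D_0|\ge\Phi_{amal(E)}(x)$ for all $x\in G_{c(E)}$. Now $P(E,D)=1$ whenever $D_0\subseteq D\subseteq f$. Lemma 8 gives $\mathcal C\in\mathbf{RCons}^{arb}[A]$. The reverse inclusion in statement 1 is trivial.

($3\Rightarrow4$) Let $N$ witness statement 3. By Proposition 13 we may assume that $A$ is not high and does not have PA degree. We will switch an alarm off when $N$ gives the same answer to two contradictory data. The first step is to find arguments at which this happens.

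For $\sigma\in\mathrm{SEQ}$, let $\gamma_\sigma(u)=1$ if $u$ is fresh for $\sigma$ and $N(\sigma\diamond(u,1))=N(\sigma)$. Let $\gamma_\sigma(u)=0$ otherwise. These functions are total and uniformly $A$-recursive. By Fact 1(b), some recursive $\{0,1\}$-valued function $Z$ differs from each $\gamma_\sigma$ infinitely often. Hence

$$h(\sigma,x)=\min\{u>x:u\text{ is fresh for }\sigma\text{ and }\gamma_\sigma(u)\ne Z(u)\}$$

is total and $A$-recursive.

Let $\ell_e(s)$ be the least $x$ such that $\varphi_{e,s}(x)$ is undefined or nonzero. This number is nondecreasing in $s$. Say that $e$ is *refuted at* $s$ if $\varphi_{e,s}$ takes a nonzero value. The double recursion theorem with a parameter gives recursive functions $a_0,a_1$ with the following property. Write

$$f_e(0)=\langle a_0(e),a_1(e)\rangle,\qquad f_e(u)=Z(u)\quad\text{for }u\ge1.$$

On input $u$, program $a_b(e)$ searches for the least $s$ such that $\ell_e(s)\ge u$ or $e$ is refuted at $s$. It outputs $f_e(u)$ if $\ell_e(s)\ge u$, and $b$ otherwise. This has two consequences.

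(i) If $\varphi_e=\mathbf 0$, then $\ell_e$ is unbounded, both programs compute $f_e$, and $f_e\in\mathcal U$.

(ii) If $e$ is first refuted at $s$, then $\varphi_{a_b(e)}(u)$ equals $f_e(u)$ for $u\le\ell_e(s)$ and equals $b$ for $u>\ell_e(s)$. Both of these functions belong to $\mathcal U$.

Define $G$ by letting $x\notin G_e$ iff $e$ is not refuted at $x$ and there is a $\sigma$ such that

- $|\sigma|\le x$ and $\mathrm{content}(\sigma)\subseteq\{(v,f_e(v)):v\le\ell_e(x)\}$, and
- $N(\sigma\diamond(u,0))=N(\sigma\diamond(u,1))$ for $u=h(\sigma,x)$.

Only finitely many $\sigma$ have to be examined, so $G\le_T A$.

To verify (A1), suppose that $\varphi_e(x){\downarrow}\neq0$ and that $\sigma$ and $u$ witness $x\notin G_e$. Then $e$ is first refuted at some $s>x$, and

$$\ell_e(x)\le\ell_e(s)\le x<u.$$

By (ii), each of the two sequences $\sigma\diamond(u,b)$ consists of data from a member of $\mathcal U$. The common conjecture of $N$ on them must output both 0 and 1 on input $u$, which is impossible.

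To verify (A2), suppose that $\varphi_e=\mathbf 0$. By (i), $N$ has a locking sequence $\sigma$ for $f_e$, and $\sigma$ meets the first condition above for all sufficiently large $x$. Fix such an $x$ and put $u=h(\sigma,x)$. Then $N(\sigma\diamond(u,Z(u)))=N(\sigma)$. If $Z(u)$ were 1, we would have $\gamma_\sigma(u)=1=Z(u)$, contrary to the choice of $u$. So $Z(u)=0$ and $\gamma_\sigma(u)=1$, and therefore

$$N(\sigma\diamond(u,0))=N(\sigma)=N(\sigma\diamond(u,1)).$$

Thus $x\notin G_e$ for all sufficiently large $x$. $\square$

## 6 The Degrees of Alarm Systems

The first two parts of the next theorem show that the separation of Theorem 11 survives relative to every non-high r.e. oracle and relative to almost every oracle. The third part shows that the last condition of Theorem 14 is strictly weaker than being high or of PA degree.

The proof of (a) is modelled on Arslanov's completeness criterion (see [14]). Part (b) is a majority vote argument in the style of Sacks. Part (c) uses forcing with $\Pi^0_1$ classes, which goes back to [10]; a separation of covering properties from PA degrees appears in [7].

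**Theorem 15**

**(a)** *An r.e. set computes an alarm system iff it is high.*

**(b)** *The oracles which compute an alarm system form a class of measure zero.*

**(c)** *There is an alarm system whose degree is neither high nor DNR.*

**Proof.** (a) One direction is Proposition 13. For the other, suppose that $A$ is r.e. and not high, and that $G=\Gamma^A$ is an alarm system. Fix recursive enumerations $(A_s)$ of $A$ and $(K_s)$ of $K$. Let $G(e,x,s)$ be the result, if any, of running $\Gamma$ on $(e,x)$ for $s$ steps with oracle $A_s$.

Using $A$, one can compute a stage $m(e,x)$ from which on $G(e,x,s)=\Gamma^A(e,x)$. By Fact 1(a), there is a recursive function $t$ such that

$$t(x)\ge\max\{m(e,x):e\le x\}\tag{1}$$

for infinitely many $x$. By the recursion theorem, there are programs $e(k)$, recursive in $k$, which act as follows. On input $x$, program $e(k)$ searches for the least $s\ge t(x)$ such that $k\in K_s$ or $G(e(k),x,s)=1$. It outputs 1 if $k\in K_s$, and 0 otherwise.

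Call $x$ *quiet for* $k$ if no $s\ge t(x)$ satisfies $G(e(k),x,s)=1$. This relation is $A$-recursive by means of $m$, and it implies $x\notin G_{e(k)}$.

If $k\in K$ and $x$ is quiet for $k$, then $\varphi_{e(k)}(x)=1$, which violates (A1). If $k\notin K$ and no $x$ is quiet for $k$, then $\varphi_{e(k)}=\mathbf 0$. In that case every $x\ge e(k)$ satisfying (1) lies in $G_{e(k)}$, which violates (A2). Hence $k\notin K$ iff some $x$ is quiet for $k$. It follows that $K\le_T A$, so $A$ is high, a contradiction.

(b) Suppose otherwise. By countable additivity and the Lebesgue density theorem, there is a functional $\Gamma$ such that

$$S=\{X:\Gamma^X\text{ is an alarm system}\}$$

has measure greater than $3/4$. By the recursion theorem there is a program $e$ which acts as follows. On input $x$, it enumerates the open classes $O_{x,b}=\{X:\Gamma^X(e,x){\downarrow}=b\}$ for $b\in\{0,1\}$ until one of them is seen to have measure greater than $3/8$. It outputs $1-b$ for the $b$ so found.

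The search ends because $S\subseteq O_{x,0}\cup O_{x,1}$. The class found intersects $S$, so by (A1) it cannot be $O_{x,0}$. Thus $\varphi_e=\mathbf 0$, and every $O_{x,1}$ has measure greater than $3/8$. The class of oracles lying in infinitely many $O_{x,1}$ then has measure at least $3/8$, so it intersects $S$. This contradicts (A2).

(c) By Fact 1(d), it suffices to build an alarm system $G$ such that every total $G$-recursive function agrees infinitely often with some recursive function.

A *pattern* is a finite list $\alpha=(\alpha_0,\ldots,\alpha_{k-1})$ of canonically given finite or cofinite sets, in which each cofinite $\alpha_e$ carries a tag $m_e\in\mathbb N$. It is *admissible* if there is no cofinite $\alpha_e$ with $\varphi_e(m_e){\downarrow}=0$. The inadmissible patterns form an r.e. set.

Let $V(\alpha)$ be the class of all $X\subseteq\mathbb N\times\mathbb N$ such that

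- $X_e=\alpha_e$ for $e<|\alpha|$, and
- $\varphi_e(x){\downarrow}=0$ whenever $e\ge|\alpha|$ and $x\notin X_e$.

Let $V_0(\alpha)$ consist of those members of $V(\alpha)$ which omit only finitely many pairs $(e,x)$ with $e\ge|\alpha|$. This class is nonempty and dense in $V(\alpha)$. Its members are recursive, and decision procedures for them can be enumerated uniformly in $\alpha$.

We need the following extension property.

($*$) *If $\alpha$ is admissible, $X\in V(\alpha)$ and $n\ge|\alpha|$, then $\alpha$ has an admissible extension $\beta$ of length $n$ such that $V(\beta)\subseteq V(\alpha)$ and $\beta_e$ agrees with $X_e$ below $n$ for all $e<n$.*

Indeed, let $|\alpha|\le e<n$. If $\varphi_e=\mathbf 0$, take $\beta_e=X_e\cap\{0,\ldots,n-1\}$. Otherwise take $\beta_e=X_e\cup\{n,n+1,\ldots\}$, tagged with an argument on which $\varphi_e$ is undefined or nonzero.

A *condition* is a pair $(\alpha,Q)$, where $\alpha$ is admissible and $Q$ is a $\Pi^0_1$ class with $V(\alpha)\subseteq Q$. A condition $(\beta,Q')$ *extends* $(\alpha,Q)$ if $\beta$ extends $\alpha$ and $Q'\subseteq Q$. The initial condition consists of the empty pattern and the class of all sets satisfying (A1).

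Consider a sequence of successive extensions of the initial condition in which the lengths of the patterns tend to infinity. The patterns determine the columns of a set $G$. Each class $Q$ in the sequence is closed and includes the nonempty classes $V(\beta)$ of all later patterns $\beta$, so $G\in Q$. In particular, $G$ satisfies (A1). It satisfies (A2) because the patterns are admissible.

*Claim.* For every condition $(\alpha,Q)$ and functional $\Gamma$, one of the following holds.

(I) There are an extension $(\beta,Q')$ and a number $x$ such that $\Gamma^X(x){\uparrow}$ for all $X\in Q'$.

(II) There is a recursive function $t$ with the following property. For every extension $(\beta,Q')$ of $(\alpha,Q)$ and every $n$, there are $x\ge n$ and a further extension $(\beta',Q')$ such that $\Gamma^X(x)=t(x)$ for every $X$ whose initial columns are given by $\beta'$.

To prove the claim, assume that (I) fails. Let $\beta^0,\beta^1,\ldots$ be an effective list of all patterns extending $\alpha$, each occurring infinitely often. To compute $t(x)$, search in parallel for

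1. evidence that $\beta^x$ is inadmissible;
2. an $X\in V_0(\beta^x)$ with $X\notin Q$;
3. an $X\in V_0(\beta^x)$ with $\Gamma^X(x){\downarrow}$.

If the third search is the first to succeed, let $t(x)=\Gamma^X(x)$. If another one succeeds first, let $t(x)=0$.

Suppose that none succeeds. Then $\beta^x$ is admissible, and $V_0(\beta^x)$ is included in the $\Pi^0_1$ class $Q''=\{X\in Q:\Gamma^X(x){\uparrow}\}$. By density, $V(\beta^x)\subseteq Q''$, so $(\beta^x,Q'')$ witnesses (I). Therefore $t$ is total.

Given $(\beta,Q')$ and $n$, choose $x\ge n$ with $\beta^x=\beta$. The first two searches fail for this $x$, because $\beta$ is admissible and $V(\beta)\subseteq Q'\subseteq Q$. Hence $t(x)=\Gamma^X(x)$ for some $X\in V(\beta)$. Apply ($*$) to $\beta$ and $X$, with a length exceeding both coordinates of every query in this computation. The resulting pattern $\beta'$ is as required, and the claim follows.

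Finally, build a sequence of conditions in which each functional is considered infinitely often. When $\Gamma$ is first considered, apply the claim to the current condition. In case (I), pass to the extension given there, which makes $\Gamma^G$ partial. In case (II), fix $t$, and at each later visit secure $\Gamma^G(x)=t(x)$ for a new $x$. Between these steps, lengthen the pattern by ($*$). The resulting alarm system has the desired property. $\square$

## 7 Comparison of Total and Class-Consistent Learners

Jain and Stephan proved that $\mathbf{Cons}^{arb}\not\subseteq\mathbf{RConsPart}^{can}$ [8, Theorem 19]. They then asked two questions:

- Is $\mathbf{Cons}^{arb}\not\subseteq\mathbf{RConsPart}^{can}[A]$ for every $A$ of hyperimmune-free degree?
- Is $\mathbf{Cons}^{arb}\not\subseteq\mathbf{RConsPart}^{arb}[A]$ for every non-high $A$?

The tools of Section 3 give an exact answer for arbitrary texts.

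**Theorem 16** *For any oracle $A$, these statements are equivalent:*

1. *$A$ is high or has PA degree;*
2. $\mathbf{Cons}^{arb}\subseteq\mathbf{RCons}^{arb}[A]$;
3. $\mathbf{Cons}^{arb}\subseteq\mathbf{RConsPart}^{arb}[A]$.

**Proof.** The implication from 2 to 3 is trivial.

($1\Rightarrow2$) If $A$ is high, then $\mathcal R\in\mathbf{TCons}^{arb}[A]$ by [8, Theorem 8 and Corollary 9]. Suppose that $A$ has PA degree and $\mathcal C\in\mathbf{Cons}^{arb}$. The proof of Theorem 9 gives a partial recursive test which is sound on, and accepts, every member of $\mathcal C$. Extend it to a total $A$-recursive test. Its values on data from $\mathcal C$ were already defined, so both properties are preserved. Lemma 8 now gives $\mathcal C\in\mathbf{RCons}^{arb}[A]$.

($3\Rightarrow1$) Let $\mathcal H$ consist of all functions $x\mapsto\langle e,v(x)\rangle$, where $\varphi_e$ is total and $v$ is a total finite variant of $\varphi_e$.

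A learner for $\mathcal H$ outputs $zero(\emptyset)$ until the first pair reveals $e$. From then on it evaluates $\varphi_e$ on the arguments seen and collects the data which deviate from $x\mapsto\langle e,\varphi_e(x)\rangle$. It outputs an index of this function patched by the deviating data, the index depending only on $e$ and the set of those data. This shows that $\mathcal H\in\mathbf{Cons}^{arb}$.

Let $M$ witness $\mathcal H\in\mathbf{RConsPart}^{arb}[A]$. Consider all tuples $j=(e,\sigma,p,E)$ in which $p$ is a pair and $\sigma\diamond p\in\mathrm{SEQ}$. Put $\gamma_j(x)=1$ if $x$ is fresh for $\sigma\diamond p$ and the pair $q=(x,\langle e,1\rangle)$ satisfies

$$M(\sigma\diamond q)\in E\quad\text{or}\quad M(\sigma\diamond q\diamond p)\in E.$$

Otherwise put $\gamma_j(x)=0$. These functions are total and uniformly $A$-recursive.

Let $Z=\varphi_e$ be a total $\{0,1\}$-valued function. Apply Lemma 4 to $f(x)=\langle e,Z(x)\rangle$ to obtain $\sigma,p,E$, and let $j=(e,\sigma,p,E)$. Fix an $x$ which is fresh for $\sigma\diamond p$.

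If $Z(x)=1$, then $q\in f$, so $\gamma_j(x)=1$. Conversely, suppose that $\gamma_j(x)=1$. The sequence $\sigma\diamond q\diamond p$ consists of data from a member of $\mathcal H$. By consistency, some $d\in E$ has $\varphi_d(x)=\langle e,1\rangle$. Since $d$ is an index of $f$, this gives $Z(x)=1$.

Thus every recursive $\{0,1\}$-valued function is a finite variant of some $\gamma_j$. By Fact 1(b), $A$ is high or has PA degree. $\square$

Since $\mathbf{RConsPart}^{arb}[A]\subseteq\mathbf{RConsPart}^{can}[A]$, Fact 1(c) shows that both questions have negative answers.

**Corollary 17** *There is a low oracle $A$ with $\mathbf{Cons}^{arb}\subseteq\mathbf{RConsPart}^{arb}[A]$, and there is an oracle $B$ of hyperimmune-free degree with $\mathbf{Cons}^{arb}\subseteq\mathbf{RConsPart}^{can}[B]$.*

## 8 Conclusion

We have determined, for each standard form of consistency and each oracle, whether partial identification from arbitrary texts is stronger than learning in the limit. For **TCons** it never is, by the theorem of Jain and Stephan, and Theorem 9 extends this to **Cons**. For **RCons** it is stronger exactly when the oracle computes no alarm system (Theorem 14). This is the case without oracles, for all non-high r.e. oracles and for almost all oracles (Theorems 11 and 15).

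One related question remains. The inclusion $\mathbf{RConsPart}^{arb}[A]\subseteq\mathbf{Cons}^{arb}[A]$, with the oracle on both sides, is an equality for high $A$. By Theorem 16 it is proper when $A$ is neither high nor of PA degree. We do not know whether it is proper for every non-high $A$ of PA degree.
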